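# Vanishing Gradients in Reinforcement Finetuning Without Computing the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

*Reinforcement finetuning (RFT)* trains a language model by ascending the gradient of its expected reward. Razin et al. (2024) proved that this gradient is small on every input whose reward standard deviation is small. Their proof, like the shorter one available from later work, derives a formula for the gradient and then estimates it. We give a three-paragraph proof that needs no such formula. It rests on one observation: slightly changing the logits multiplies the probability of each output by a factor close to one. The argument recovers the theorem under its original assumptions, with the exponent $2/3$ raised to $1$ and the constant $6$ lowered to $2$. It also bounds the effect of parameter updates of any size. Lastly, we show that refining one of its estimates yields the optimal constant.

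## 1 Introduction

Language models are often adapted to a task through *reinforcement finetuning (RFT)*, in which sampled outputs are scored by a reward function and the parameters follow a policy gradient. Razin et al. (2024) found a basic reason why this procedure can stall. Suppose that outputs have length $L$, the Jacobians of the logits have norm at most $\gamma$, and the reward on a given input has standard deviation $\sigma$ under the model. Their main theorem states that the gradient of the expected reward on that input has norm at most $6L\gamma\sigma^{2/3}$, however low the expected reward may be.

The original proof splits the outputs according to how far their rewards are from the mean, bounds each part of the gradient separately, and balances the two bounds. A shorter route is now known. One centers the reward in the policy gradient formula, applies the Cauchy–Schwarz inequality (Wang et al., 2026, Theorem H.2), and bounds the *score* $\nabla_\theta \ln p_\theta$ by differentiating the softmax. We call this the *score proof*. It is the simplest earlier argument that we know of, and it already gives a bound linear in $\sigma$.

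In this work, we remove the gradient computation that both proofs share (Section 3). If no logit moves by more than $\varepsilon$, then no output probability changes by more than a factor of $e^{2L\varepsilon}$. The expected reward therefore moves by at most $(e^{2L\varepsilon}-1)\sigma$, and the theorem follows by letting the step size tend to zero. Section 4 compares the ingredients of the three proofs. The complete argument, which relies on no earlier result about policy gradients, is in Appendix B.1.

**Related work:** Our proof joins two classical ideas: the softmax ratio bound from differential privacy (McSherry and Talwar, 2007) and the use of a likelihood ratio in place of a score (Hammersley, 1950; Chapman and Robbins, 1951). Appendix A gives detailed attributions.

## 2 Preliminaries: Language Models and Reinforcement Finetuning

We adopt the setting of Razin et al. (2024), writing $L$ for their $L_{out}$. An arbitrary input $\mathbf x$ is fixed throughout, and we omit it from $V$, $\sigma$, and $\gamma$.

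**Language model:** Let $\mathcal X$ be a finite vocabulary, and let $\mathcal S := \bigcup_{l=0}^{L-1}\mathcal X^l$ be the finite set of output prefixes. For parameters $\theta\in\mathbb R^P$, each prefix $\mathbf s\in\mathcal S$ has a vector of logits $f(\mathbf x,\mathbf s;\theta)\in\mathbb R^{|\mathcal X|}$. The probability of an output $\mathbf y\in\mathcal X^L$ is

$$
p_\theta(\mathbf y|\mathbf x)=\prod_{l=1}^{L}\frac{\exp\big(f(\mathbf x,\mathbf y_{\le l-1};\theta)_{y_l}\big)}{\sum_{a\in\mathcal X}\exp\big(f(\mathbf x,\mathbf y_{\le l-1};\theta)_{a}\big)} . \tag{1}
$$

**Reinforcement finetuning (RFT):** Each output receives a reward $r=r(\mathbf x,\mathbf y)\in[-1,1]$. With $\mathbb E$ denoting expectation over $\mathbf y\sim p_\theta(\cdot|\mathbf x)$, the expected reward and the reward standard deviation are

$$
V(\theta):=\mathbb E[r] , \qquad \sigma:=\sqrt{\mathbb E\big[(r-V(\theta))^2\big]} .
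$$

**Sensitivity of the logits:** As in the original theorem, the logits are taken to be differentiable at $\theta$, with Jacobians $J_{f(\mathbf x,\mathbf s;\theta)}$. Then $V$, a smooth function of finitely many logits, is differentiable at $\theta$ too. For $\theta'\in\mathbb R^P$, define

$$
\gamma:=\max_{\mathbf s\in\mathcal S}\big\|J_{f(\mathbf x,\mathbf s;\theta)}\big\|_2 , \qquad \varepsilon(\theta'):=\max_{\mathbf s\in\mathcal S}\big\|f(\mathbf x,\mathbf s;\theta')-f(\mathbf x,\mathbf s;\theta)\big\| .
$$

Here $\|\cdot\|_2$ is the operator norm and $\|\cdot\|$ is the Euclidean norm.

## 3 Stability of the Softmax Implies Vanishing Gradients

The outer inequality below is Theorem 1 of Razin et al. (2024).

**Theorem 1.** *In the setting of Section 2,*

$$
\|\nabla_\theta V(\theta)\|\le 2L\gamma\,\sigma\le 6L\gamma\,\sigma^{2/3} .
$$

The proof (Appendix B.1) compares the model at $\theta$ with the model at any other $\theta'$. The difference between their expected rewards is the covariance of the reward with the likelihood ratio $p_{\theta'}/p_\theta$. By inspection of Equation (1), this ratio is close to one for all outputs, however unlikely they are. This gives

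$$
|V(\theta')-V(\theta)|\le\big(e^{2L\varepsilon(\theta')}-1\big)\,\sigma , \tag{2}
$$

and Theorem 1 is the limit $\theta'\to\theta$.

Equation (2) holds for updates of any size, needs no differentiability, and involves the reward standard deviation only at the starting point. For example, when $\sigma>0$, any method that raises the expected reward by $\Delta>0$ must move some logit vector by at least $\ln(1+\Delta/\sigma)/(2L)$.

**The optimal constant:** Equation (2) uses the worst-case value of the likelihood ratio. Using its second moment instead gives the best possible bound of this form. This refinement is not needed for Theorem 1, and is proved in Appendix B.2.

**Proposition 1.** *In the setting of Section 2,*

$$
\|\nabla_\theta V(\theta)\|\le\sqrt{L/2}\;\gamma\,\sigma .
$$

*For every $L$ and every $\sigma\in(0,L^{-1/2}]$, some model with $\gamma=1$ and some reward function attain equality. Hence the factor $\sqrt{L/2}$ cannot be lowered, and the exponent of $\sigma$ cannot be raised.*

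## 4 Comparison with Existing Proofs

To make the comparison concrete, we spell out the score proof. The log-derivative trick and the identity $\mathbb E[\nabla_\theta\ln p_\theta]=0$ give

$$
\nabla_\theta V(\theta)=\mathbb E\big[(r-V(\theta))\,\nabla_\theta\ln p_\theta(\mathbf y|\mathbf x)\big] .
$$

Differentiating the logarithm of each softmax gives

$$
\nabla_\theta\ln p_\theta(\mathbf y|\mathbf x)=\sum_{l=1}^L J_{f(\mathbf x,\mathbf y_{\le l-1};\theta)}^\top\big(\mathbf e_{y_l}-p_\theta(\cdot|\mathbf x,\mathbf y_{\le l-1})\big) ,
$$

where $\mathbf e_{y_l}$ is a standard basis vector. Each vector in parentheses has norm at most $2$, so the score has norm at most $2L\gamma$. Cauchy–Schwarz finishes the argument. Table 1 lists what each proof uses.

| Ingredient | Original proof | Score proof | Appendix B.1 |
|---|:-:|:-:|:-:|
| Truncated reward, Chebyshev's inequality, choice of threshold | ✓ | | |
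| Conditional expected rewards at each prefix | ✓ | | |
| Policy gradient formula | ✓ | ✓ | |
| Derivative of the log-softmax | ✓ | ✓ | |
| Norm estimate for the score | ✓ | ✓ | |
| Centering the reward | ✓ | ✓ | ✓ |
| Cauchy–Schwarz | | ✓ | ✓ |
| Ratio bound read off Equation (1), followed by a limit | | | ✓ |

*Table 1: Ingredients of the three proofs.*

Relative to the original proof, our argument removes nearly all of the work. The score proof is already short, so the saving there lies in what must be derived more than in line count. Its two derivative formulas and its vector norm estimate are replaced by bounding the numerator and denominator of a fraction.

## 5 Conclusion

We showed that vanishing gradients in RFT follow from the multiplicative stability of softmax probabilities. The resulting proof computes no derivative, and the inequality behind it controls the expected reward beyond first order.

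### 5.1 Limitations and Future Work

Like the original theorem, our results concern the exact gradient on one input, and do not describe the noise in sampled estimates. Proposition 1 is optimal in the worst case, but particular reward distributions may admit smaller bounds. A natural next step is to test whether Equation (2) also simplifies the optimization time lower bounds of Razin et al. (2025), whose objective includes a KL penalty.

## A Related Work

**Reward variance and gradient norms:** Razin et al. (2025, Proposition 2) extend the truncation argument of Razin et al. (2024) to a KL-regularized objective. The closest work to ours is Wang et al. (2026, Theorem H.2), who show that $\|\nabla_\theta V\|\le\sigma\,\mathbb E[\|\nabla_\theta\ln p_\theta\|^2]^{1/2}$. Combining this with the standard bound on softmax scores (e.g., Arora et al., 2026, proof of Lemma 2) gives the score proof of Section 4. Mahrooghi et al. (2026) obtain a related bound for standardized binary rewards, assuming bounded token scores. Accordingly, we do not claim the linear dependence on $\sigma$ as new.

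**Ideas used in the proof of Theorem 1:** The softmax ratio bound is the privacy argument for the exponential mechanism (McSherry and Talwar, 2007). It has been applied token by token to text generation (Mattern et al., 2022), and Huang et al. (2026, Lemma B.12) state it for linear softmax policies. Writing a difference of means as a covariance with the likelihood ratio is how Hammersley (1950) and Chapman and Robbins (1951) removed derivatives from the Cramér–Rao bound. Centering the reward is the familiar baseline subtraction (Williams, 1992). Our contribution is to combine these ideas into a proof of the vanishing gradient theorem, which to our knowledge has not been done before.

**Ideas used in the proof of Proposition 1:** The single-token estimate is the classical Kantorovich inequality, which we reprove through the variance bound of Bhatia and Davis (2000). The $\sqrt L$ scaling can also be derived from the known orthogonality of scores at different steps (see, e.g., Yuan et al., 2022).

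## B Deferred Proofs

### B.1 Proof of Theorem 1

Take any $\theta'\in\mathbb R^P$, and write $\varepsilon:=\varepsilon(\theta')$ and $\rho(\mathbf y):=p_{\theta'}(\mathbf y|\mathbf x)/p_\theta(\mathbf y|\mathbf x)$. Replacing $\theta$ by $\theta'$ moves each logit by at most $\varepsilon$. It therefore multiplies each of the $L$ numerators and $L$ denominators in Equation (1) by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Hence $e^{-2L\varepsilon}\le\rho\le e^{2L\varepsilon}$, and so $|\rho-1|\le e^{2L\varepsilon}-1$.

Since $\mathbb E[\rho]=1$ and $\mathbb E[\rho\, r]=V(\theta')$, expanding the product shows that

$$
V(\theta')-V(\theta)=\mathbb E\big[(\rho-1)(r-V(\theta))\big] . \tag{3}
$$

By Cauchy–Schwarz, $\mathbb E|r-V(\theta)|\le\sigma$. Thus $|V(\theta')-V(\theta)|\le(e^{2L\varepsilon}-1)\,\sigma$, which is Equation (2).

Now let $\theta'=\theta+t\mathbf u$, where $\mathbf u$ is a unit vector and $t>0$. There are finitely many prefixes, so $\varepsilon\le\gamma t+o(t)$ by the definition of the Jacobian. Dividing Equation (2) by $t$ and letting $t\to0$ gives $|\langle\nabla_\theta V(\theta),\mathbf u\rangle|\le2L\gamma\sigma$. As $\mathbf u$ is arbitrary, the first inequality of the theorem follows. The second holds because $\sigma^2\le\mathbb E[r^2]\le1$, so that $\sigma\le\sigma^{2/3}$. ∎

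### B.2 Proof of Proposition 1

**Upper bound:** Let $\theta'$, $\varepsilon$, and $\rho$ be as at the start of Appendix B.1. Fix a prefix. Let $p$ and $q$ be its next-token distributions under $\theta$ and $\theta'$, and let $\mathbf d$ be the change in its logits. Put $w_a:=q_a/p_a$, $m:=\min_a w_a$, and $M:=\max_a w_a$. Since $w_a$ is proportional to $e^{d_a}$,

$$
\ln(M/m)=\max_{a,b}\,(d_a-d_b)\le\sqrt2\,\|\mathbf d\|\le\sqrt2\,\varepsilon .
$$

Averaging $(M-w_a)(w_a-m)\ge0$ under $p$, and using $\sum_a p_aw_a=1$, gives the first step of

$$
\sum_a p_aw_a^2\le M+m-Mm\le\frac{(M+m)^2}{4Mm}=\cosh^2\!\Big(\tfrac12\ln\tfrac Mm\Big)\le e^{\varepsilon^2/2} .
$$

The second step rearranges $(M+m-2Mm)^2\ge0$, and the last uses $\cosh z\le e^{z^2/2}$.

This estimate holds at every prefix, and $\rho$ is the product of the $L$ next-token ratios. Summing out $y_L,y_{L-1},\dots,y_1$ in turn therefore yields $\mathbb E[\rho^2]\le e^{L\varepsilon^2/2}$. Since $\mathbb E[(\rho-1)^2]=\mathbb E[\rho^2]-1$, applying Cauchy–Schwarz to Equation (3) gives

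$$
|V(\theta')-V(\theta)|\le\sigma\sqrt{e^{L\varepsilon^2/2}-1} .
$$

Set $\theta'=\theta+t\mathbf u$ for a unit vector $\mathbf u$, so that $\varepsilon\le\gamma t+o(t)$. Dividing by $t$ and letting $t\to0$ gives $|\langle\nabla_\theta V(\theta),\mathbf u\rangle|\le\sqrt{L/2}\,\gamma\sigma$, as required.

**Equality:** Take $\mathcal X=\{-1,1\}$, $P=1$, and $f(\mathbf x,\mathbf s;\theta)_a=a\theta/\sqrt2$ for every prefix $\mathbf s$. Then $\gamma=1$, and the output tokens are independent with mean $\tanh(\theta/\sqrt2)$. For $c\in(0,1]$, let $r(\mathbf x,\mathbf y)=\frac cL\sum_{l=1}^L y_l\in[-1,1]$, so that $V(\theta)=c\tanh(\theta/\sqrt2)$. At $\theta=0$ we have $\sigma=c/\sqrt L$ and

$$
|V'(0)|=\frac{c}{\sqrt2}=\sqrt{L/2}\;\gamma\,\sigma .
$$

As $c$ ranges over $(0,1]$, $\sigma$ ranges over $(0,L^{-1/2}]$. ∎
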